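# Specific and Shared Causal Relations from Few Observations per Individual: Equalities Are Identifiable, Inequalities Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for heterogeneous causal models usually restrict the heterogeneity, for example to finitely many groups or to one shared graph. We ask what can be learned without such restrictions. Each individual has its own linear non-Gaussian acyclic model, with its own causal order, coefficients and noise distributions, and is observed a fixed number of times. Consider the hypothesis that the causal coefficients of every individual lie in a given semialgebraic set. We prove that some finite number of observations per individual identifies this hypothesis if and only if the set is algebraic. In particular, eight observations determine which edges are absent in everyone, which have a shared strength, and which are specific to individuals, whatever the number of variables or groups. No finite number determines whether an effect is positive in everyone, or small in everyone. We also give a consistent estimator that needs no search over causal orders.

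## 1 Introduction

A linear non-Gaussian acyclic model (LiNGAM) is identifiable from its observational distribution [1]. In many studies, however, each subject has a different model. A treatment may act differently on different patients, and two brain regions may interact in opposite directions in different people. Such studies can often recruit more subjects, but cannot record any one subject for long.

Huang et al. [2] introduced the specific and shared causal model (SSCM) for this situation. They proved identifiability when there are $q$ groups, no variation within groups, and more than $2q-1$ observations per individual. Their argument first separates the groups, using a general theorem on grouped samples [3], and then applies LiNGAM to each. The bound improves when the group distributions satisfy linear independence conditions [3, 4]. These results do not apply when every individual is different.

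Other approaches restrict the heterogeneity in other ways. Joint LiNGAM assumes a shared causal order [5]. Causal de Finetti methods need only two observations per environment, but assume a shared graph with independently drawn mechanisms [6, 7]. Local invariant prediction assumes a common noise distribution for the target [8], and mixed-effects structure learning uses a parametric model of the variation [9]. In panel regression, the distribution of individual slopes can be identified from short panels, given the causal direction and independence assumptions on the errors [10, 11].

In this paper we ask: *which statements about the causal mechanisms of all individuals can be decided from a bounded number of observations each, when the heterogeneity is unrestricted?* We obtain the following results. (1) Among statements built from polynomial equalities and inequalities, the identifiable ones are exactly those expressible by equalities alone. (2) The division of edges into absent, shared and specific is identifiable, and consistently estimable, from eight observations per individual. (3) The proportion of individuals with a given causal direction is not identifiable from any fixed number.

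## 2 Individual-Specific Causal Models

Suppose that $n$ individuals are drawn independently from a population. For each we observe $l$ i.i.d. copies of $m\ge2$ variables, generated by
$$X=BX+E. \tag{1}$$
The entry $b_{ij}$ of $B$ is the direct effect of $x_j$ on $x_i$. Each individual satisfies two conditions:

1. $B$ is acyclic, that is, strictly lower triangular in some ordering of the variables.
2. The noise terms $e_1,\dots,e_m$ are independent. Each has a positive non-Gaussian density $f_k$ with three bounded continuous derivatives, and $\int e^{c|x|}f_k(x)\,dx<\infty$ for some $c>0$.

Write $W=I-B$ and $A=W^{-1}$, so that $A_{ij}$ is the total effect of $x_j$ on $x_i$. Since $\det W=1$, the individual's density is $p(x)=\prod_k f_k((Wx)_k)$.

A *population* $\Pi$ is any probability distribution of $(B,f_1,\dots,f_m)$. Orders, coefficients and noise densities may all vary and may depend on one another. We call $\Pi$ *regular* if
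$$\kappa=1+\int|x|^2p(x)\,dx+\max_{|\alpha|\le3}\sup_x|\partial^\alpha p(x)|$$
has finite moments of all orders under $\Pi$.

The instantaneous SSCM, with an acyclic graph and independent noise terms in each group, is a special case. Its noise is a mixture of Gaussians (MoG) and its coefficients are Gaussian within groups. It is regular for any $q$ and any within-group variances, because $\kappa$ is bounded by a polynomial in $B$.

As $n\to\infty$, the data reveal exactly
$$Q_l(x^1,\dots,x^l)=\mathbb E_\Pi\prod_{t=1}^l p(x^t). \tag{2}$$

A *hypothesis* is a set $\mathcal S$ of acyclic matrices that is semialgebraic, meaning a finite Boolean combination of polynomial equalities and inequalities. A population *satisfies* $\mathcal S$ if $B\in\mathcal S$ almost surely. We call $\mathcal S$ *$l$-identifiable* if any two regular populations with the same $Q_l$ either both satisfy it or both violate it.

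## 3 Model Identifiability

A set is *algebraic* if it is the common real zero set of some polynomials. The *Zariski closure* $\overline{\mathcal S}$ is the smallest algebraic set containing $\mathcal S$. It consists of acyclic matrices, since these form a finite union of linear spaces. The *row degree* of a polynomial in $B$ is $\sum_i d_i$, where $d_i$ is its degree in the $i$-th row.

**Theorem 1.** *A hypothesis $\mathcal S$ is $l$-identifiable for some finite $l$ if and only if it is algebraic. More precisely:*

1. *If $\mathcal S$ is the set of acyclic zeros of polynomials of row degree at most $d$, then $\mathcal S$ is $8d$-identifiable.*
2. *If $B_0\in\overline{\mathcal S}\setminus\mathcal S$, then for every $l$ there are regular populations $\Pi,\Pi'$ with the same $Q_l$ such that $\Pi$ satisfies $\mathcal S$ and $\Pi'(B=B_0)>0$. All their noise densities can be taken to be MoGs with at most $l+2$ components.*
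3. *Dependence on the degree is unavoidable. For $m\ge3$ and every $l$, there is a $d$ such that the hypothesis $b_{31}=b_{21}^d$ is not $l$-identifiable.*

Part 2 is a worst-case statement, and its populations contain a continuum of noise distributions. It therefore does not conflict with results for finitely many groups. The ambiguous populations are nevertheless dense: any regular population satisfying $\mathcal S$ becomes ambiguous after an arbitrarily small fraction of $\Pi$ is mixed in.

The next theorem concerns linear constraints. The *affine hull* of a random vector is the smallest affine subspace that contains it almost surely.

**Theorem 2.** *For every $m\ge2$:*

1. *In a regular population, $Q_8$ determines the affine hull of each row of $B$ and of each column of $A$. In particular, it determines which direct and total effects are constant over the population, and their values.*
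2. *The hypothesis $b_{12}=0$ is not $2$-identifiable.*

We sketch the proofs here. Complete proofs are in the supplementary material.

*Proof Sketch.* Section 4 expresses each coefficient as a ratio of two functionals of degree four in $p$. The same functionals work for every causal order. Clearing denominators turns an equation of row degree $d$ into a functional of degree $4d$. The population mean of its square is determined by $Q_{8d}$, and vanishes exactly when almost every individual obeys the equation. Squaring is used in a similar way in [3, 4].

For the converse, join $B_0$ to an arc of $\mathcal S$ by a complex algebraic curve. An individual's $l$-sample noise density is unchanged when the $l$ values of any one noise term are permuted. These permutations form a finite group. As a result, the map from noise densities to data densities obeys a differential equation of finite order along the curve, with coefficients that respect the symmetry. Solving the adjoint equation writes the $l$-sample density at $B_0$ as a signed mixture of models on the arc. Moving the negative part to the other side gives two populations. $\square$

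## 4 Model Identification

### 4.1 Closed Forms for Causal Effects

For a density $p$ and $z\in\mathbb R^m$, define
$$H_{ij}=p\,\partial_i\partial_jp-\partial_ip\,\partial_jp,\qquad T_{ij}(z)=\int u_i\,H_{ij}(z+u)\,p(z-u)^2\,du. \tag{3}$$
Also define
$$V(z)=\int p(z+u)p(z-u)\,du,\qquad V_{ij}(z)=\int u_iu_j\,p(z+u)p(z-u)\,du,$$
and $R_{ij}=V\,\partial_jV_{ij}-V_{ij}\,\partial_jV$. Both $T_{ij}$ and $R_{ij}$ have degree four in $p$.

**Proposition 1.** *For every individual and all $i,j,z$,*
$$T_{ij}(z)=T_{ii}(z)\,W_{ij},\qquad R_{ij}(z)=R_{jj}(z)\,A_{ij}. \tag{4}$$
*The continuous functions $T_{ii}$ and $R_{jj}$ are not identically zero.*

That $H$ is diagonal in the noise coordinates is a known tool in independent component analysis [12, 13]. Acyclicity enters through the identity $A_{ik}W_{ki}=\delta_{ik}$, familiar in control theory as a property of the relative gain array [14] of a triangular matrix. The integral in (3) combines the two facts and removes the permutation step of LiNGAM.

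### 4.2 Determination of Absent, Shared and Specific Edges

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. Let $T_i=(T_{ij})_j$ and $w_i=(W_{ij})_j$ be column vectors. By (4),
$$M_i:=\mathbb E_\Pi\int T_iT_i^{\mathsf T}d\gamma=\mathbb E_\Pi\big[\omega_i\,w_iw_i^{\mathsf T}\big],\qquad \omega_i=\int T_{ii}^2\,d\gamma>0. \tag{5}$$
This matrix is determined by $Q_8$. For $j\ne i$, put
$$\mu_{ij}=-\frac{(M_i)_{ij}}{(M_i)_{ii}},\qquad v_{ij}=\frac{(M_i)_{jj}}{(M_i)_{ii}}-\mu_{ij}^2 .$$
These are the mean and variance of $b_{ij}$ after individuals are reweighted by the positive weight $\omega_i$. Hence the edge $j\to i$ is

- *absent* in almost every individual if and only if $\mu_{ij}=v_{ij}=0$;
- *shared*, with common nonzero strength $\mu_{ij}$, if and only if $v_{ij}=0$ and $\mu_{ij}\neq0$;
- *specific*, that is, nonconstant, if and only if $v_{ij}>0$.

To estimate $M_i$, let $K$ be the density of $\mathcal N(0,\beta^2I)$. From an individual's first four observations, set $y=2z-X^1$ and
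$$\hat T_{ij}(z)=(z-X^1)_i\,K(X^1-X^2)\big[K(y-X^3)\,\partial_i\partial_jK(y-X^4)-\partial_iK(y-X^3)\,\partial_jK(y-X^4)\big].$$
Compute $\hat T'_{ij}$ in the same way from the other four. Let $\hat M_i$ be the average of $\int\hat T_i(\hat T_i')^{\mathsf T}d\gamma$ over the $n$ individuals.

**Proposition 2.** *For a regular population and $\beta=n^{-1/(12m+10)}$, we have $\hat M_i-M_i=O_P(\beta)$. Thresholding the plug-in values $|\hat\mu_{ij}|$ and $\hat v_{ij}$ at $\sqrt\beta$ classifies all edges correctly with probability tending to one.*

The rate is slow. Its purpose is to show that consistent recovery is possible with $l=8$ fixed.

## 5 Limits of Mechanism-Based Clustering

Eight observations reveal whether a positive fraction of individuals has the edge $1\to2$. No fixed number reveals whether most do, even within the SSCM.

**Proposition 3.** *For every $l$ and $\delta>0$, there are two bivariate SSCMs, each with $2l+1$ groups and no within-group variation, that have the same $Q_l$. In one, a fraction at least $1-\delta$ of individuals has $2\to1$. In the other, a fraction at least $1-\delta$ has $1\to2$.*

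*Proof.* Let $\xi_1,\xi_2$ be i.i.d. with law $(1-t)\mathcal N(0,1)+t\mathcal N(0,2)$, which is non-Gaussian for $0<t<1$. Define
$$P_t:\ x_2=\xi_2,\ \ x_1=x_2+\xi_1;\qquad P_t':\ x_1=\sqrt2\,\xi_1,\ \ x_2=\tfrac12x_1+\xi_2/\sqrt2 .$$
Then $P_0=P_0'$, and the $l$-fold products of both laws are polynomials in $t$ of degree at most $2l$. Choose distinct $t_1,\dots,t_{2l+1}\in(0,1)$, and let $\lambda_k$ be the Lagrange weights for evaluation at $0$. Then
$$\sum_k\lambda_kP_{t_k}^{\otimes l}=\sum_k\lambda_k(P'_{t_k})^{\otimes l}.$$
Move the terms with $\lambda_k<0$ to the opposite sides and divide by $\sum_k|\lambda_k|$. As $t_1\to0$ with the other nodes fixed, $\lambda_1\to1$ and the other weights tend to $0$. $\square$

Consequently, any rule that labels individuals by causal direction has error probability at least $1/2-\delta$ in one of these populations. Identifying the group proportions of every SSCM requires $l\ge q/2$, so the linear growth in $q$ in [2] is necessary for that task.

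## 6 Examples

Table 1 applies the theorems to common hypotheses. The bound on parents uses the equations $b_{ij_1}\cdots b_{ij_{r+1}}=0$ for distinct indices. The sets in the last three rows are not algebraic.

Table 1: Observations per individual that suffice, for any number of variables

| Statement about all individuals | Observations |
|---|---|
| $x_j$ has no direct effect on $x_i$ | 8 |
| $x_j$ has no total effect on $x_i$ | 8 |
| They admit a common causal order | 8 |
| $b_{ij}$ takes one of $r$ given values | $8r$ |
| $x_i$ has at most $r$ parents | $8(r+1)$ |
| The effect is never negative, $b_{ij}\ge0$ | no finite number |
| The effect is small, $\lvert b_{ij}\rvert\le0.1$ | no finite number |
| The edge is always present, $b_{ij}\ne0$ | no finite number |

## 7 Conclusions and Future Work

We characterized the semialgebraic causal hypotheses that short records identify under unrestricted heterogeneity: they are the algebraic ones. Separating shared from specific relations needs eight observations per individual and no model of the population.

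We have not shown that eight is optimal. For the absence of an edge, our results place the smallest sufficient number between three and eight. We also leave open the optimal dependence on the degree, statistically efficient estimation, and time-lagged relations. The estimator has not been evaluated empirically.

---

# Supplementary Material

## S1 Proof of Proposition 1

We first note that
$$A_{ik}W_{ki}=\delta_{ik}\qquad\text{(no summation).} \tag{S1}$$
Indeed, in the individual's causal order both $A$ and $W$ are lower triangular with unit diagonal.

**Direct effects.** Put $g_k=f_k^2$ and $h_k=f_kf_k''-(f_k')^2$. With $e=Wx$, differentiating $\log p=\sum_k\log f_k(e_k)$ gives
$$H_{ij}(x)=\sum_kW_{ki}W_{kj}\,h_k(e_k)\prod_{r\ne k}g_r(e_r).$$
Substitute $\zeta=Wz$ and $v=Wu$ in (3), so that $u_i=\sum_aA_{ia}v_a$. Then
$$T_{ij}(z)=\sum_{a,k}A_{ia}W_{ki}W_{kj}\int v_a\,h_k(\zeta_k+v_k)\,g_k(\zeta_k-v_k)\prod_{r\ne k}g_r(\zeta_r+v_r)\,g_r(\zeta_r-v_r)\,dv .$$
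For $a\ne k$ the integrand is odd in $v_a$. For $a=k$, (S1) leaves only $k=i$. Therefore
$$T_{ij}(z)=W_{ij}\,\psi_i(\zeta_i)\prod_{r\ne i}(g_r*g_r)(2\zeta_r),\qquad \psi_i(s)=\tfrac12\big[(xh_i)*g_i-h_i*(xg_i)\big](2s).$$
Since $W_{ii}=1$, the first identity in (4) follows.

Suppose that $\psi_i\equiv0$, and drop the index. Nonnegativity of $f$ and Taylor's theorem give $(f')^2\le2f\sup|f''|$. Hence $|h|$ and $g$ are bounded by multiples of $f$, and their two-sided Laplace transforms $\tilde h,\tilde g$ are analytic in a strip around the imaginary axis. The equation $\psi\equiv0$ becomes $\tilde h'\tilde g=\tilde h\tilde g'$. Since $\tilde g(0)>0$, we get $\tilde h=c\tilde g$ near $0$, and so throughout the strip. Thus $(\log f)''=h/g=c$ and $f$ is Gaussian, a contradiction.

**Total effects.** The same substitution and parity argument give
$$\frac{V_{ij}(z)}{V(z)}=\sum_kA_{ik}A_{jk}\,c_k(\zeta_k),\qquad c_k(s)=\mathbb E\Big[\tfrac14(e_k-e_k')^2\,\Big|\,e_k+e_k'=2s\Big],$$
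where $e_k'$ is an independent copy of $e_k$. Differentiating in $z_j$ and using (S1),
$$R_{ij}=V^2\sum_kA_{ik}A_{jk}W_{kj}\,c_k'(\zeta_k)=V^2\,c_j'(\zeta_j)\,A_{ij}.$$
This gives the second identity in (4).

It remains to exclude $c_j\equiv c$, which we do by Lukacs's argument [15]. In that case the characteristic function $\hat f$ of $e_j$ satisfies $(\hat f')^2-\hat f\hat f''=2c\hat f^2$. So $\log\hat f$ is quadratic on the maximal interval around $0$ where $\hat f\neq0$. By continuity this interval is $\mathbb R$, and $e_j$ is Gaussian, a contradiction. $\square$

## S2 Proofs of the Positive Results

**Lemma S1.** *In a regular population, the expectation of a product of $r$ factors of the form $T_{ij}(z)$ or $R_{ij}(z)$, with arbitrary indices and arguments, is determined by $Q_{4r}$. Each factor is bounded by $C\kappa^4(1+|z|)^2$, where $C$ depends only on $m$.*

*Proof.* The substitution $y=z-u$ gives $V(z)=\int p(2z-y)p(y)\,dy$, and similarly for $V_{ij}$. In this form, differentiation in $z$ leaves the factor $p(y)$ untouched. Each $T_{ij}(z)$ and $R_{ij}(z)$ is therefore an integral of polynomial weights times derivatives of $p^{\otimes4}$, of order at most two in each of its four arguments. Every integration variable carries a factor $p(y)$ and a weight of degree at most two. This gives the stated bound, even with absolute values inside the integrals.

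By regularity, $Q_{4r}$ is continuous and these derivatives can be taken under the expectation in (2). Fubini's theorem then expresses the expected product as an integral of derivatives of $Q_{4r}$. $\square$

**Proof of Theorem 1, part 1.** By Hilbert's basis theorem, finitely many of the given polynomials define $\mathcal S$. Let $F$ be one of them, with degree $d_i$ in row $i$. For $j\neq i$ we have $T_{ij}=-T_{ii}b_{ij}$. Hence, for $z^1,\dots,z^m\in\mathbb R^m$,
$$F(B)\prod_iT_{ii}(z^i)^{d_i}$$
equals a fixed polynomial of degree $\sum_id_i\le d$ in the quantities $T_{ij}(z^i)$. Square it, integrate each $z^i$ against $\gamma$, and take expectations. By Lemma S1, $Q_{8d}$ determines
$$\mathbb E_\Pi\Big[F(B)^2\prod_i\int T_{ii}^{2d_i}\,d\gamma\Big].$$
The product is positive by Proposition 1. So this number is zero if and only if $F(B)=0$ almost surely. $\square$

**Proof of Theorem 2, part 1.** By Lemma S1, $Q_8$ determines $M_i$. By (5), $c^{\mathsf T}M_ic=0$ if and only if $\sum_{j\ne i}c_jb_{ij}=c_i$ almost surely. Together with $b_{ii}=0$, these are all the affine equations satisfied by row $i$. For column $j$ of $A$, apply the same argument to the vector $(R_{ij})_i$, using $A_{jj}=1$. $\square$

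**Proof of Proposition 2.** Write $T_{ij}(z)=\int(z-x)_iH_{ij}(2z-x)\,p(x)\,p(x)\,dx$. Given the individual, the mean of $\hat T_{ij}(z)$ is this integral with $p*K$ in place of every $p$ except the last. For $|\alpha|\le2$ we have $|\partial^\alpha(p*K)-\partial^\alpha p|\le C\beta\kappa$. The conditional bias is thus at most $C\beta\kappa^4(1+|z|)$. Since $\hat T$ and $\hat T'$ are conditionally independent, $\mathbb E\hat M_i-M_i=O(\beta)$.

Moreover, $|\hat T_{ij}(z)|\le C\beta^{-(3m+2)}(|z|+|X^1|)$. So each entry of $\hat M_i$ has standard deviation $O(n^{-1/2}\beta^{-(6m+4)})=O(\beta)$. Because $(M_i)_{ii}>0$, the estimates $\hat\mu_{ij}$ and $\hat v_{ij}$ have error $O_P(\beta)$. The threshold $\sqrt\beta$ tends to zero more slowly than this. $\square$

## S3 Signed Mixtures

Fix $l$, and arrange an individual's data as an $m\times l$ matrix. Let $G=(S_l)^m$ act by permuting the entries of each row separately. Below, *invariant* means invariant under $G$.

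A *signed $\mathcal S$-mixture* is a function $\int p^{\otimes l}d\lambda$. Here $\lambda$ is a finite signed measure on individuals that have $B\in\mathcal S$ and MoG noise with at most $l+2$ components, and $\int\kappa^r d|\lambda|<\infty$ for all $r$.

**Lemma S2.** *Suppose that the density $Q_l$ of a regular population $\Pi_0$ is a signed $\mathcal S$-mixture. Then there are regular populations $\Pi,\Pi'$ with the same $Q_l$ such that $\Pi$ satisfies $\mathcal S$ and $\Pi'\ge c\,\Pi_0$ for some $c>0$.*

*Proof.* Integrating over the data shows that $\lambda$ has total mass one. Write $\lambda=\lambda^+-\lambda^-$, and let $a\geq1$ be the mass of $\lambda^+$. Take $\Pi=\lambda^+/a$ and $\Pi'=(\Pi_0+\lambda^-)/a$. $\square$

The next lemma is a version of the signed de Finetti theorem [16] that keeps the noise within our class.

**Lemma S3.** *Let $\nu$ be an invariant finite signed measure on $\mathbb R^{m\times l}$ such that $|\nu|$ has all moments. Convolve it with independent centered Gaussians, of variance $v_k>0$ in row $k$. The result is a signed $\{0\}$-mixture, that is, one in which every individual has $B=0$.*

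*Proof.* By invariance,
$$\nu=\int\bigotimes_{k=1}^m\operatorname{Sym}(\delta_{y_{k1}}\otimes\dots\otimes\delta_{y_{kl}})\,\nu(dy),$$
where $\operatorname{Sym}$ averages over permutations. Inclusion–exclusion gives
$$\operatorname{Sym}(\delta_{y_{k1}}\otimes\dots\otimes\delta_{y_{kl}})=\frac1{l!}\sum_{I\subseteq\{1,\dots,l\}}(-1)^{l-|I|}\Big(\delta_0+\delta_1+\sum_{t\in I}\delta_{y_{kt}}\Big)^{\otimes l}.$$
Normalize the measure in parentheses and convolve it with $\mathcal N(0,v_k)$. The result is a MoG with at most $l+2$ components. It has at least two distinct means, so it is non-Gaussian by Cramér's theorem. The weights are bounded and $\kappa\le C(1+|y|^2)$, which gives the moment condition. $\square$

**Proof of Theorem 2, part 2.** It suffices to treat $m=2$, since independent variables can be appended. Let $\varphi$ be the standard normal density. Independently for $k=1,2$, give the individual a parameter $c_k$ with density proportional to $(\varphi(c+1)+\varphi(c-1))^2$. Let $e_k=a_k+Z_k$, where $Z_k$ is an independent standard normal and $a_k=c_k\pm1$ with probabilities proportional to $\varphi(c_k\pm1)$. Put $x_2=e_2$ and $x_1=x_2+e_1$. This defines a regular population $\Pi_0$ with $b_{12}=1$.

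For two observations, let $s_k$ be the average and $d_k$ the difference of the two values of $a_k$. Over the population, their joint density is proportional to $2\varphi(s_k)^2$ at $d_k=0$, and to
$$\varphi(s_k+1)\varphi(s_k-1)=e^{-1}\varphi(s_k)^2$$
at $d_k=\pm2$. Hence $d_1,d_2$ are i.i.d., symmetric, and independent of $(s_1,s_2)$.

Now put $y_1=x_1=e_1+e_2$ and $y_2=x_2-x_1/2=(e_2-e_1)/2$. Their Gaussian parts are independent, with variances $2$ and $1/2$. Let $\nu$ be the two-sample law of their remaining parts. Swapping the entries of the first row acts as $(d_1,d_2)\mapsto(-d_2,-d_1)$. Swapping those of the second acts as $(d_1,d_2)\mapsto(d_2,d_1)$. Both swaps fix $(s_1,s_2)$, so $\nu$ is invariant.

By Lemma S3, $Q_2$ is a signed mixture of models in which $y_1$ and $y_2$ are independent. These models have $b_{21}=1/2$ and $b_{12}=0$. Lemma S2 completes the proof. $\square$

## S4 Proof of Theorem 1, Parts 2 and 3

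### S4.1 Joining the Hidden Mechanism to the Hypothesis

We use three standard facts.

- A semialgebraic set has the same dimension as its Zariski closure [17, Proposition 2.8.2].
- A quasi-projective variety over $\mathbb R$ has a resolution: a smooth quasi-projective variety over $\mathbb R$ that maps onto it, isomorphically over its smooth locus [18].
- In a smooth, geometrically irreducible, quasi-projective real variety of positive dimension, any finite conjugation-invariant set of complex points lies on a smooth, geometrically irreducible curve defined over $\mathbb R$. This is Bertini's theorem with base points [19].

**Lemma S4.** *Let $\mathcal S$ be a semialgebraic set of strictly lower triangular matrices, and let $B_0\in\overline{\mathcal S}\setminus\mathcal S$. There is a complex strictly lower triangular matrix $B(\theta)$, holomorphic near a closed disc $\Delta\subset\mathbb C$, with two properties. First, $B(\theta_0)=B_0$ at an interior point $\theta_0$. Second, $B(\theta(t))\in\mathcal S$ along a smooth interior arc with $\theta'(t)\neq0$.*

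*Proof.* Let $Z$ be an irreducible component of the complex Zariski closure of $\mathcal S$ that contains $B_0$. Then $\mathcal S\cap Z$ is Zariski dense in $Z$. Hence $Z$ is defined over $\mathbb R$, and $\dim_{\mathbb R}(\mathcal S\cap Z)=\dim_{\mathbb C}Z$. This dimension is positive because $B_0\notin\mathcal S$. The singular locus has smaller dimension, so $\mathcal S$ contains a neighborhood in $Z(\mathbb R)$ of a smooth real point $B_1$.

In a resolution of $Z$, take a smooth, geometrically irreducible real curve $\Gamma$ through $B_1$, a preimage of $B_0$, and the conjugate of that preimage. The real points of $\Gamma$ near $B_1$ form an arc that maps into $\mathcal S$. The Riemann surface $\Gamma(\mathbb C)$ is connected. It is noncompact, because its map to $Z$ is holomorphic and nonconstant. Its universal cover is therefore the plane or a disc. Lift the map to the cover, and choose $\Delta$ whose interior contains lifts of the preimage of $B_0$ and of a piece of the arc. $\square$

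### S4.2 A Differential Equation with Invariant Coefficients

Fix any strictly lower triangular $B(\theta)$ that is holomorphic near a closed disc $\Delta$. For $0<\varepsilon\le1$, let $B^\varepsilon$ have entries $\varepsilon^{i-j}b_{ij}$. This is the coefficient matrix after the change of units $x_i\mapsto\varepsilon^ix_i$. A change of units preserves regularity, MoG noise and equality of the $Q_l$, so we may choose $\varepsilon$ freely.

For an entire function $\Phi$ on $\mathbb C^{m\times l}$, define
$$(U(\theta)\Phi)(x)=\Phi(W(\theta)x),\qquad W(\theta)=I-B^\varepsilon(\theta).$$
When $B(\theta)$ is real, $U(\theta)$ maps the $l$-sample noise density to the $l$-sample data density. The chain rule gives $U'=UL$, where
$$L=\sum_{i>j}\sum_{t=1}^l(W'W^{-1})_{ij}\,x_{jt}\,\partial_{it}.$$
Here $(W'W^{-1})_{ij}$ is $\varepsilon^{i-j}$ times a holomorphic function of $\theta$. The higher derivatives of $U$ are
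$$U^{(k)}=UD_k,\qquad D_0=1,\qquad D_{k+1}=LD_k+D_k'.$$

Let $\mathcal O$ be the ring of functions holomorphic near $\Delta$, which is a principal ideal domain. Let $a,b$ range over the $ml$ matrix positions. Say that an operator has *length at most $k$* if it is an $\mathcal O[\varepsilon]$-linear combination of products of at most $k$ operators $\varepsilon x_a\partial_b$. By induction, $D_k$ has length at most $k$.

**Lemma S5.** *For every sufficiently large $N$,*
$$D_N=\sum_{k<N}D_kC_k, \tag{S2}$$
*where $C_k$ commutes with $G$ and has length at most $N-k$.*

The proof adapts a standard finiteness argument for fixed rings (see [20]) so that it tracks length.

*Proof.* Treat $\varepsilon$ as an indeterminate and add a second indeterminate $\eta$. Put $\mathcal K=\mathcal O[\varepsilon,\eta]$. Let $\mathcal R$ be the $\mathcal K$-algebra of differential operators generated by $Y_{ab}=\varepsilon\eta\,x_a\partial_b$, filtered by word length in the $Y_{ab}$. The group $G$ permutes the generators. A commutator of two generators is a $\mathcal K$-linear combination of generators. Hence $\operatorname{gr}\mathcal R$ is a finitely generated commutative algebra over the Noetherian ring $\mathcal K$.

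By Noether's finiteness theorem, $(\operatorname{gr}\mathcal R)^G$ is Noetherian and $\operatorname{gr}\mathcal R$ is a finite module over it. Averaging over $G$ shows that $(\operatorname{gr}\mathcal R)^G=\operatorname{gr}(\mathcal R^G)$. So for every right $\mathcal R^G$-submodule $\mathcal M\subseteq\mathcal R$, the module $\operatorname{gr}\mathcal M$ is finitely generated. Lifts of its generators generate $\mathcal M$, by induction on the filtration degree.

Apply this to the submodule generated by the elements $\eta^kD_k\in\mathcal R$, $k\geq0$. For all large $N$ we obtain
$$\eta^ND_N=\sum_{k<N}\eta^kD_k\,r_k,\qquad r_k\in\mathcal R^G.$$
Let $C_k$ be the coefficient of $\eta^{N-k}$ in $r_k$. It is invariant and has length at most $N-k$. Comparing coefficients of $\eta^N$ gives (S2). $\square$

### S4.3 Transport along the Curve

The operators $C_k$ are unbounded, so we work in a scale of Banach spaces, following Ovsyannikov's method [21]. For $0<\rho<1/2$, let $\mathcal E_\rho$ consist of the entire functions on $\mathbb C^{m\times l}$ with
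$$\|\Phi\|_\rho=\sup_w|\Phi(w)|\exp\Big(\tfrac12\operatorname{Re}\sum_aw_a^2-\rho|w|^2\Big)<\infty .$$
A product of MoG densities whose components have unit variance belongs to every $\mathcal E_\rho$.

Let $0<\rho<\rho+\delta<1/2$, and let $\Theta$ be a complex linear map with $\|\Theta\|\le\delta/3$. Replacing $w$ by $(I+\Theta)w$ changes each of $\sum_a w_a^2$ and $|w|^2$ by at most $\delta|w|^2$. Hence $\|\Phi\circ(I+\Theta)\|_{\rho+\delta}\le\|\Phi\|_\rho$. Cauchy's estimate in one entry of $\Theta$ then gives
$$\|x_a\partial_b\Phi\|_{\rho+\delta}\le(3/\delta)\|\Phi\|_\rho .$$
Splitting $\delta$ equally among the factors of each product, we obtain
$$\|C_k(\theta)\Phi\|_{\rho+\delta}\le\big(K_0(1+\varepsilon/\delta)\big)^{N-k}\|\Phi\|_\rho . \tag{S3}$$
The constant $K_0$ does not depend on $\theta\in\Delta$, $\varepsilon\le1$, $\rho$ or $\delta$.

**Lemma S6.** *There is a constant $c>0$, independent of $\varepsilon$, with the following property. Let $\Delta'\subseteq\Delta$ be an open disc of diameter $r$ with $r\varepsilon\le c$, and let $\theta_0\in\Delta'$. Let $\Phi_0^0,\dots,\Phi^0_{N-1}\in\mathcal E_\rho$ be invariant, with $\rho\le0.2$. Then there are holomorphic maps $\Phi_k:\Delta'\to\mathcal E_{\rho+0.1}$ with invariant values such that*
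$$\sum_{k<N}U^{(k)}(\theta)\Phi_k(\theta)=\sum_{k<N}U^{(k)}(\theta_0)\Phi_k^0\qquad\text{for all }\theta\in\Delta'. \tag{S4}$$

*Proof.* Put $\Phi_{-1}=0$ and $\Psi=\Phi_{N-1}$. By (S2), the derivative of the left side of (S4) is
$$\sum_{k<N}U^{(k)}\big(\Phi_k'+\Phi_{k-1}+C_k\Psi\big).$$
It suffices to solve $\Phi_k'=-\Phi_{k-1}-C_k\Psi$ with $\Phi_k(\theta_0)=\Phi^0_k$. With $J=-\int_{\theta_0}^\theta$, this system is equivalent to
$$\Phi_k=\sum_{j\le k}J^{k-j}\Phi_j^0+\sum_{j\le k}J^{k-j+1}C_j\Psi . \tag{S5}$$
The case $k=N-1$ is the closed equation
$$\Psi=\Psi_0+\sum_{j=1}^NJ^jC_{N-j}\Psi,\qquad \Psi_0=\sum_{j<N}J^{N-1-j}\Phi_j^0 .$$

We solve it by its Neumann series, whose terms are
$$J^{j_1}C_{N-j_1}\cdots J^{j_s}C_{N-j_s}\Psi_0 .$$
At most $2^\sigma$ terms have $j_1+\dots+j_s=\sigma$. Each contains $\sigma$ nested integrations along a segment, which contribute at most $r^\sigma/\sigma!$. Set $\delta=0.05$, and apply (S3) with increment $\delta/\sigma$ to each of the $s\le\sigma$ operators. In $\mathcal E_{\rho+\delta}$, the terms with a given $\sigma$ have total norm at most $\sup_{\Delta'}\|\Psi_0\|_\rho$ times
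$$\frac{(2K_0r)^\sigma(1+\varepsilon\sigma/\delta)^\sigma}{\sigma!}\le\Big(2eK_0r\Big(\frac1\sigma+\frac\varepsilon\delta\Big)\Big)^\sigma .$$
This is summable when $r\varepsilon\le c:=\delta/(4eK_0)$.

The series therefore converges uniformly to a holomorphic map $\Psi$ with values in $\mathcal E_{\rho+\delta}$. By (S3), it solves the equation in $\mathcal E_{\rho+2\delta}$, and (S5) defines all the $\Phi_k$ in that space. Every term is invariant because the $C_k$ commute with $G$. $\square$

### S4.4 From Derivatives to Populations

**Lemma S7.** *Let $Q$ be a real function on $\mathbb R^{m\times l}$. Suppose that $Q=\sum_{k<N}U^{(k)}(\theta)\Phi_k(\theta)$ for all $\theta$ in an open disc, where the $\Phi_k$ are holomorphic with invariant values in $\mathcal E_{0.3}$. Suppose also that $B(\theta(t))\in\mathcal S$ along a smooth arc in the disc with $\theta'(t)\ne0$. Then $Q$ is a signed $\mathcal S^\varepsilon$-mixture, where $\mathcal S^\varepsilon=\{B^\varepsilon:B\in\mathcal S\}$.*

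*Proof.* Average the identity along the arc against a smooth, compactly supported probability density in $t$. For any smooth, compactly supported map $\Xi$ with values in $\mathcal E_{0.3}$, integration by parts gives
$$\int U^{(k)}(\theta(t))\,\Xi(t)\,dt=-\int U^{(k-1)}(\theta(t))\,\frac{d}{dt}\Big(\frac{\Xi(t)}{\theta'(t)}\Big)dt .$$
Repeating this removes all derivatives from $U$. The matrices on the arc are real, so we may then take real parts. On $\mathbb R^{m\times l}$ we obtain
$$Q=\int U(\theta(t))\operatorname{Re}\Xi_t\,dt, \tag{S6}$$
where $t\mapsto\Xi_t\in\mathcal E_{0.3}$ is smooth and compactly supported, with invariant values. In particular,
$$|\Xi_t(x+\mathrm iy)|\le C\exp(-0.2|x|^2+0.8|y|^2).$$

Let $Z,Z'$ be independent $\mathcal N(0,I/2)$ vectors in $\mathbb R^{m\times l}$, and put $\nu_t(x)=\operatorname{Re}\mathbb E\,\Xi_t(x+\mathrm iZ)$. The expectation converges because $0.8<1$. The function $\nu_t$ is invariant, and $|\nu_t(x)|\le C'e^{-0.2|x|^2}$ uniformly in $t$. The law of $Z'+\mathrm iZ$ is unchanged by multiplication by a unit complex number. So the mean value property gives
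$$\mathbb E\,\nu_t(x+Z')=\operatorname{Re}\mathbb E\,\Xi_t(x+Z'+\mathrm iZ)=\operatorname{Re}\Xi_t(x).$$

Thus Lemma S3 applies to $\operatorname{Re}\Xi_t$, with all $v_k=1/2$. Its representation is explicit, so it is measurable in $t$ and its moment bounds are uniform in $t$. Applying $U(\theta(t))$ gives these individuals the matrix $B^\varepsilon(\theta(t))$, which stays in a compact subset of $\mathcal S^\varepsilon$. Hence (S6) is a signed $\mathcal S^\varepsilon$-mixture. $\square$

### S4.5 Completion of the Proof

Let $f=\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$ and $\Phi(x)=\prod_{k,t}f(x_{kt})$. This function is invariant and belongs to $\mathcal E_{0.1}$.

**Part 2.** The set $\mathcal S$ is the finite union of its subsets compatible with each causal order, so $B_0$ lies in the Zariski closure of one of them. After restricting to that subset and relabeling the variables, we may assume that $\mathcal S$ consists of strictly lower triangular matrices.

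Take the curve of Lemma S4, and choose $\varepsilon$ so small that Lemma S6 applies to the interior of $\Delta$. Use the initial data $(\Phi,0,\dots,0)$. The right side of (S4) is then the $l$-sample density of the individual with matrix $B_0^\varepsilon$ and noise densities $f$. By Lemma S7, this density is a signed $\mathcal S^\varepsilon$-mixture. Undo the change of units and apply Lemma S2, with $\Pi_0$ the point mass at that individual. This gives the required populations.

**Part 3.** Let $B(\theta)$ have $b_{21}=\theta$ and all other entries zero, and let $B_0=B(1)$. Take a disc containing $0$ and $1$ in its interior, and choose $N$ and $\varepsilon$ as above. Transport from $1$ to $0$ gives
$$U(1)\Phi=\sum_{k<N}U^{(k)}(0)\,\Phi_k(0),$$
with invariant $\Phi_k(0)\in\mathcal E_{0.2}$.

Now let $\tilde B(\theta)$ have $b_{21}=\theta$, $b_{31}=\theta^N$ and all other entries zero. The two curves have the same derivatives of order less than $N$ at $0$, so $\tilde U^{(k)}(0)=U^{(k)}(0)$ for $k<N$. Apply Lemmas S5 and S6 to $\tilde B$, with an order $\tilde N\ge N$, the same $\varepsilon$, and a sufficiently small disc around $0$. Use the $\Phi_k(0)$, padded with zeros, as initial data.

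Let $\mathcal S$ be the hypothesis $b_{31}=b_{21}^N$. Lemma S7, applied to a real interval in that disc, shows that $U(1)\Phi$ is a signed $\mathcal S^\varepsilon$-mixture. But $B_0$ has $b_{21}=1$ and $b_{31}=0$, so $B_0\notin\mathcal S$. After undoing the change of units, Lemma S2 shows that $\mathcal S$ is not $l$-identifiable.

Finally, part 1 covers every algebraic hypothesis, and part 2 covers every other one. This proves the equivalence in Theorem 1. $\square$
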